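# Belief versus Doubt: A Complexity Trichotomy for Doxastic Norm Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that follows norms under incomplete information has to work out which of them may apply. Engesser and Ciabattoni formalize this task as the Doxastic Norm Compliance Optimization Problem (DNCOP). They reduce its local, decision-sound instances to MaxSAT and leave the non-local ones open. We classify subjective optimization for decision-sound DNCOPs with at least two agents, for every suffix-closed set of belief prefixes allowed in norm conditions. If conditions use only "believes", the problem is $\Sigma_2^p$-complete for bounded nesting and $\Sigma_4^p$-complete for unbounded nesting. If some allowed prefix contains "considers it possible", it is PSPACE-complete, already for twelve fixed norms and one binary decision. With "believes" alone, fixing the norms, facts and decision atoms makes the problem polynomial. We also extend the MaxSAT reduction to a class of instances with boundedly many non-local atoms.

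## 1 Introduction

The norms of an autonomous system are usually written once, while its beliefs change from one decision to the next. A designer can connect the two in different ways. An obligation may apply when an agent *believes* that something is the case or, more cautiously, when the agent *cannot rule it out*. We show that this choice can separate polynomial-time decision making from PSPACE-complete decision making.

Our setting is the doxastic deontic logic LDLB of Engesser and Ciabattoni [3] and their optimization problem, the DNCOP. They prove that subjectively optimal decisions can be found by weighted partial MaxSAT for decision-sound instances that are *local*. Locality means that the decision and the agent's listed beliefs settle every violation. They name the non-local case as an immediate objective and conjecture that LDLB-satisfiability is PSPACE-complete.

Existing results do not determine how far their reduction extends. Multi-agent KD45 is PSPACE-complete [5,7], even with one propositional letter [4]. A DNCOP, however, stores beliefs only as chains of belief operators in front of a literal, a format adopted for its tractability [8,9]. Hemaspaandra [6] shows that disjunction-free modal satisfiability is polynomial on serial frames. It is coNP-complete on arbitrary frames (see [2,6]) and PSPACE-complete when worlds have at most two successors [6]. Fragments that restrict boxes or diamonds are studied in [1,6]. A DNCOP differs from these fragments in combining unrestricted chains with norms that act only at the worlds where the chains place them.

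We classify this combination by the prefixes, that is, the words over $B$ and $\hat B$, that norm conditions may use. For decision-sound instances with at least two agents, every suffix-closed set of prefixes gives a problem complete for $\Sigma_2^p$, $\Sigma_4^p$ or PSPACE (Theorem 3). Without $\hat B$ in conditions, the problem stays in the fourth level of the polynomial hierarchy, although beliefs may alternate $B$ and $\hat B$ freely and norms may be nested to any depth. With $\hat B$, twelve fixed norms evaluate arbitrary quantified Boolean formulas, which are encoded entirely in the agent's beliefs.

For conditions without $\hat B$, we extend the MaxSAT reduction to instances in which the non-local atoms are bounded in number and length, and detachment involves boundedly many objective atoms (Theorem 14). Our PSPACE-hard instances meet these bounds and have just one non-local atom. Hence $\hat B$ cannot be admitted unless $\mathrm{P^{NP}}=\mathrm{PSPACE}$. Along the way we confirm the conjecture of [3] and show that checking decision-soundness is itself PSPACE-complete, even for local instances.

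## 2 Preliminaries: LDLB and DNCOPs

We recall the definitions of [3]. Fix a finite set of agents containing the acting agent $a$ and another agent $b$. Formulas $\varphi$ and *objective atoms* $\omega$ are given by

$$\varphi ::= \omega \mid B_i\varphi \mid \neg\varphi \mid \varphi\wedge\varphi, \qquad \omega ::= p \mid O\omega \mid F\omega \mid \mathbf O(\omega|\varphi) \mid \mathbf F(\omega|\varphi).$$

We write $\hat B_i$ for $\neg B_i\neg$. The atoms $O\omega,F\omega$ are *implicit norms*. The atoms $\mathbf O(\omega|\varphi),\mathbf F(\omega|\varphi)$ are *explicit norms* with *content* $\omega$ and *condition* $\varphi$.

A *KD45 model* has a serial, transitive and euclidean relation $R_i$ for each agent and treats objective atoms as propositional letters. Thus $wR_iw'$ implies $R_i(w')=R_i(w)$. It is an *LDLB model* if every world satisfies all *detachment implications*

$$\mathbf O(\omega|\varphi)\wedge\varphi\to O\omega, \qquad \mathbf F(\omega|\varphi)\wedge\varphi\to F\omega .$$

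A *restricted doxastic-deontic atom* (RDDA) is a formula $X_1\cdots X_t\,\omega$ with $t\ge0$, where each $X_j$ is some $B_i$ or $B_i\neg$ and adjacent agents differ. A *state vocabulary* $\Sigma$ is a finite set of RDDAs that is closed under deleting $X_1$ and under taking contents of norms. The conditions of its explicit norms must be Boolean combinations of its members. The set $\Sigma^a$ consists of the members that start with $B_a$.

A *DNCOP* is a tuple $\Delta=(\Sigma,\mathcal T,\mathcal F,\mathcal D,\chi,N,v)$. Here $\mathcal D$ is a set of objective *decision atoms*. The vocabulary $\Sigma$ is partitioned into $\mathcal T$, $\mathcal F$ and $\overline{\mathcal D}=\{\delta,B_a\delta,B_a\neg\delta\mid\delta\in\mathcal D\}$. The *possible decisions* are the sets $d\subseteq\mathcal D$ that satisfy the Boolean formula $\chi$ over $\mathcal D$. Finally, $N\subseteq\Sigma$ is a set of norms with positive integer weights $v$.

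The set $\mathsf{Obj}(\Delta,d)$ contains $\mathcal T$ and the negations of the members of $\mathcal F$. For each decision literal $\ell$ true under $d$, it also contains $\ell$, $B_a\ell$ and $\hat B_a\ell$. The set $\mathsf{Subj}(\Delta,d)$ is defined in the same way from $\mathcal T\cap\Sigma^a$ and $\mathcal F\cap\Sigma^a$. A pointed LDLB model $(\mathcal M,w)$ is *subjectively compatible* with $d$ if it satisfies $\mathsf{Subj}(\Delta,d)$ and $wR_aw$.

The *violation condition* of $n=\mathbf O(\omega|\varphi)$ is $n\wedge\varphi\wedge\neg\omega$, and that of $n=\mathbf F(\omega|\varphi)$ is $n\wedge\varphi\wedge\omega$. For implicit norms, $\varphi$ is omitted. The cost $\mathsf{viol}^{\rm sub}(\Delta,d)$ is the largest total weight of norms of $N$ violated in a subjectively compatible model. A possible decision of least cost is *subjectively optimal*. A DNCOP is

- *decision-sound* if it has a possible decision and $\mathsf{Obj}(\Delta,d)$ is satisfiable for every possible $d$;
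- *truthful* if, for $\alpha\in\mathcal T\cup\mathcal F$, $B_a\alpha\in\mathcal T$ implies $\alpha\in\mathcal T$ and $B_a\neg\alpha\in\mathcal T$ implies $\alpha\in\mathcal F$;
- *local* if the conditions of the norms in $N$ are Boolean combinations over $\Sigma^a$, and each $\alpha$ that is such a norm or its content either lies in $\mathcal D$ or has exactly one of $B_a\alpha,B_a\neg\alpha$ in $\mathcal T$.

In a decision-sound DNCOP every possible decision has a subjectively compatible model [3], so its cost is defined.

We study the problem **SubjOpt**: given a decision-sound $\Delta$ and an integer $\kappa$, does some possible decision have cost at most $\kappa$? Decision-soundness is a promise. Formulas are written out in full, numbers are in binary, and the supply of letters $p$ is unbounded. For hardness we use the standard complete problems on quantified Boolean formulas [11,13].

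## 3 Classifying Norm Conditions

**Definition 1.** A *chain* of *length* $t$ is a formula $M_1\cdots M_t\,\ell$, where $\ell$ is an objective atom or its negation, each $M_j$ is some $B_i$ or $\hat B_i$, and adjacent agents differ. Its *prefix* is the word over $\{B,\hat B\}$ obtained by erasing the agents and $\ell$.

By pushing negations inward, we identify RDDAs and their negations with chains, and we regard conditions as built from chains and constants by $\wedge$ and $\vee$. For a set $\Pi$ of words, a *$\Pi$-DNCOP* is one in which all chains in the conditions of explicit norms of $\Sigma$ have prefixes in $\Pi$.

The restriction concerns conditions only. The beliefs in $\mathcal T$ and $\mathcal F$ may have any prefix.

**Example 2.** Let $x$ stand for yielding and $r$ for entering the emergency lane. The norm $\mathbf F(r|\neg Ox)$ forbids entering the lane unless yielding is obligatory. The norm $\mathbf O(x|B_bOx)$ requires yielding if $b$ believes it obligatory, while $\mathbf O(x|\hat B_bOx)$ requires it if $b$ cannot rule this out. Their prefixes are the empty word, $B$ and $\hat B$.

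Suppose $a$ believes the third norm and also believes $\hat B_b\mathbf O(x|\top)$. Two detachments give $Ox$ in every subjectively compatible model. So $r$ cannot violate the first norm, even if no belief of $a$ about $Ox$ is listed.

**Theorem 3.** *Let $\Pi$ be a non-empty set of words over $\{B,\hat B\}$ that is closed under suffixes. With at least two agents, SubjOpt for $\Pi$-DNCOPs is*

1. *$\Sigma_2^p$-complete if $\Pi$ is a finite subset of $B^*$;*
2. *$\Sigma_4^p$-complete if $\Pi=B^*$;*
3. *PSPACE-complete otherwise.*

*If the set of objective atoms in $\Sigma$ is fixed, the problem is in P in cases 1 and 2. In case 3 it remains PSPACE-complete for one such set, with twelve explicit norms and one decision atom.*

We prove the PSPACE upper bound here, the other upper bounds in Section 4, and the lower bounds in Section 5.

An RDDA occurs *directly* in a formula if it is one of the atoms of that formula as a Boolean combination. Consider an RDDA $\alpha$ that occurs directly in the violation condition of a norm in $N$. We call it *open* unless it lies in $\Sigma^a\cup\mathcal D$, or is objective and has $B_a\alpha$ or $B_a\neg\alpha$ in $\mathcal T$. Local DNCOPs have no open atoms.

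A *scenario* $\tau$ contains exactly one of $\alpha,\neg\alpha$ for each open $\alpha$. It is *feasible* for $d$ if it holds in some model subjectively compatible with $d$. In such a model, $\Delta$ and $d$ fix the other atoms of the violation conditions. The violated weight is therefore a polynomial-time computable function $\mathrm{cost}(d,\tau)$, and

$$\mathsf{viol}^{\rm sub}(\Delta,d)=\max\{\mathrm{cost}(d,\tau)\mid \tau\text{ is feasible for }d\}. \tag{1}$$

Let $K_d$ be $\mathsf{Subj}(\Delta,d)$ without the decision literals. All its chains start with an operator of $a$, and no chain of a scenario does.

**Lemma 4.** *A scenario $\tau$ is feasible for $d$ iff $K_d\cup\{\hat B_a\bigwedge\tau\}$ is satisfiable.*

*Proof.* The forward direction follows from $wR_aw$. Conversely, let $w$ satisfy the set and let $w'\in R_a(w)$ satisfy $\tau$. Since $R_a(w')=R_a(w)$, the world $w'$ satisfies $K_d$ and $w'R_aw'$. It satisfies each decision literal $\ell$ of $d$ because $B_a\ell\in K_d$. ∎

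**Proposition 5.** *LDLB-satisfiability with at least two agents is PSPACE-complete, and SubjOpt is in PSPACE.*

*Proof.* Take a letter $p_\omega$ for each objective atom. Let the translation $f$ commute with connectives and belief operators, and put

$$f(\mathbf O(\omega|\varphi))=p_{\mathbf O(\omega|\varphi)}\wedge(f(\varphi)\to p_{O\omega}).$$

Treat $\mathbf F$ analogously, and put $f(\omega)=p_\omega$ for all other objective atoms. The translation has polynomial size.

In an LDLB model with $p_\omega$ read as $\omega$, detachment makes $f(\psi)$ equivalent to $\psi$, by induction on $\psi$. Conversely, in a KD45 model for the letters $p_\omega$, declare $\omega$ true exactly where $f(\omega)$ holds. Then every $\psi$ is equivalent to $f(\psi)$, and detachment holds by the definition of $f$.

Thus $f$ preserves satisfiability in both directions, and on norm-free formulas it is a renaming. KD45-satisfiability with at least two agents is PSPACE-complete [5], which gives the first claim. For the second, enumerate $d$ and $\tau$ and use (1) and Lemma 4. ∎

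## 4 Norms Conditioned on Belief

The upper bounds need a restriction only on the norms whose detachment is visible in the vocabulary.

**Definition 6.** A norm $\mathbf O(\omega|\varphi)\in\Sigma$ is *active* if $O\omega\in\Sigma$, and likewise for $\mathbf F$. The set $\mathrm{Det}(\Sigma)$ consists of the detachment implications of the active norms. We call $\Sigma$, and any DNCOP over it, *evidential* if all chains in conditions of active norms have prefixes in $B^*$.

**Remark 7.** Suppose a KD45 model interprets the objective atoms of $\Sigma$ and satisfies $\mathrm{Det}(\Sigma)$ everywhere. It extends to an LDLB model by making all implicit norms outside $\Sigma$ true and all other objective atoms outside $\Sigma$ false. We use this in every model construction below.

Throughout this section $\Sigma$ is evidential. Let $\mathrm{Ch}(\Sigma)$ consist of its members and their negations, viewed as chains. This set is closed under suffixes. A *box chain* is a chain of positive length without $\hat B$, and a *diamond chain* is the negation of a box chain.

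To prevent a detachment, a model may have to make diamond chains true, but never box chains. Diamond chains can be given separate witnesses, as in the NP algorithm for diamond-only formulas in [6]. We show that these witnesses can also be found independently on each of the exponentially many branches that the agent's beliefs may require.

### 4.1 Positions and Their Support

For a set $A$ of chains and an agent $j$, let $A/j=\{\gamma\mid B_j\gamma\in A\}$.

**Definition 8.** A *position* is a triple $s=(i,A,G)$, where $i$ is an agent and $A,G\subseteq\mathrm{Ch}(\Sigma)$ contain no chain starting with an operator of $i$. A world of an LDLB model *realizes* $s$ if it satisfies $A$, $G$ and $B_i\bigwedge A$. Put

$$s[j,G']=\begin{cases}(i,A,G')&\text{if }j=i,\\ (j,(A\cup G)/j,G')&\text{if }j\neq i.\end{cases}$$

A *move* chooses an agent $j\ne i$. It leads from $s$ either to $s[j,\emptyset]$ or to $s[j,\{\gamma\}]$ for some $\hat B_j\gamma\in A\cup G$.

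Since $wR_jw'$ implies $R_j(w')=R_j(w)$, the following holds for every position $s[j,G']$:

$$\text{if $w$ realizes $s$, $wR_jw'$ and $w'$ satisfies $G'$, then $w'$ realizes $s[j,G']$.}\tag{2}$$

**Definition 9.** Let $X$ be a set of positions, $s=(i,A,G)$ a position, and $u$ a valuation of the objective atoms of $\Sigma$. We *evaluate* literals by $u$. A diamond chain $\hat B_j\gamma\in\mathrm{Ch}(\Sigma)$ evaluates to true iff $s[j,\{\gamma\}]\in X$. A box chain evaluates to true iff its negation does not.

We say that $X$ *supports* $s$ if, for some $u$, the following evaluate to true:

- (a) all literals in $A\cup G$;
- (b) all diamond chains in $G$;
- (c) all implications in $\mathrm{Det}(\Sigma)$.

Enlarging $X$ makes more diamond chains and fewer box chains true. As $\Sigma$ is evidential, it preserves support. Hence there is a largest set $X^*$ that supports all its members, namely the union of all such sets.

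**Lemma 10.** *Let $s_l=(i,A,G_l)$, for $0\le l\le m$, be positions with $G_0=\emptyset$. Then*

$$B_i\bigwedge A\ \wedge\ \bigwedge_{l}\hat B_i\bigwedge G_l$$

*is satisfiable iff every position reachable from some $s_l$ by zero or more moves lies in $X^*$.*

*Proof.* Suppose the formula is satisfiable. Then each $s_l$ is realizable, and by (2) and seriality so is every reachable position. It suffices to show that the set $X$ of realizable positions supports its members.

Let $w$ realize $s$, and let $u$ be the valuation at $w$. By (2), every diamond chain that holds at $w$ evaluates to true. This gives (b), and (a) is clear. It also follows that every box chain that evaluates to true holds at $w$. The same is then true of the conditions of active norms, so detachment at $w$ gives (c).

Conversely, let $Y\subseteq X^*$ be the set of reachable positions. Note that $(j,A',G')\in Y$ implies $(j,A',\emptyset)\in Y$. Call a set *simple* if it consists of one literal or one diamond chain. Define

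$$W=Y\cup\{(j,A',G')\in X^*\mid (j,A',\emptyset)\in Y\text{ and }G'\text{ is simple}\}.$$

Let $R_j(s)$ consist of the members of $W$ of the form $s[j,G']$. Give each $s\in W$ a valuation witnessing that $X^*$ supports it.

If $s=(i',A',G')\in W\setminus Y$, then $G'/j=\emptyset$ for every $j$. Therefore

$$s[j,\cdot\,]=(i',A',\emptyset)[j,\cdot\,],\qquad\text{where }(i',A',\emptyset)\in Y. \tag{3}$$

It follows that $s[j,\emptyset]\in Y$ for all $s\in W$ and all $j$, so the relations are serial. If $s'\in R_j(s)$, then $s'[j,\cdot\,]=s[j,\cdot\,]$, so they are transitive and euclidean.

We claim that a chain holds at $s=(i',A',G')\in W$ if it lies in $A'\cup G'$ or is a diamond chain that evaluates to true at $s$. We argue by induction on its length.

- Literals are covered by (a).
- If $B_j\gamma\in A'\cup G'$, then $\gamma$ lies in the second component of every member of $R_j(s)$.
- If a diamond chain $\hat B_j\gamma$ evaluates to true, then $s[j,\{\gamma\}]\in X^*$ and $\{\gamma\}$ is simple. So this position is in $R_j(s)$, and it satisfies $\gamma$.
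- Let $\hat B_j\gamma\in A'\cup G'$. If $s\notin Y$ and the chain lies in $G'$, then (b) reduces this to the previous case. Otherwise $s[j,\{\gamma\}]\in Y$, by a move from $s$ or by (3), and this successor satisfies $\gamma$.

By the claim, every box chain that holds at $s$ evaluates to true. So does every condition of an active norm that holds at $s$. Hence (c) shows that $\mathrm{Det}(\Sigma)$ holds at $s$, and Remark 7 applies. The claim also shows that $s_0$ satisfies the required formula. ∎

**Lemma 11.** *Given $\Sigma$ and a position $s$, deciding $s\in X^*$ is in NP. For fixed $k$, it is in P if at most $k$ objective atoms occur directly in $\mathrm{Det}(\Sigma)$.*

*Proof.* Let $s=(i,A,G)$. Consider the sets $A/j_1/\cdots/j_t$ and $(A\cup G)/j_1/\cdots/j_t$ for $t\ge0$. They are empty unless $j_1\cdots j_t$ is an initial segment of the agent sequence of a chain in $\mathrm{Ch}(\Sigma)$. So there are polynomially many of them, and they can be listed in polynomial time.

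Let $Z$ contain $s$ and all positions whose second component is one of these sets and whose third component is simple. Whether $X$ supports a member of $Z$ depends only on $X\cap Z$. Thus $s\in X^*$ iff $s$ lies in a subset of $Z$ that supports all its members. We can guess this subset and one valuation for each member.

For the second claim, start with $Z$ and repeatedly delete unsupported positions, in the manner of Pratt's elimination procedure [10]. By monotonicity, the result is $X^*\cap Z$. A support test checks (b), checks that the literals in (a) are consistent, and tries at most $2^k$ compatible valuations for (c). ∎

### 4.2 Testing Scenarios

Decision-soundness limits how far from the actual world a scenario can cause an inconsistency.

**Lemma 12.** *Let $\Delta$ be decision-sound and evidential, and let its open atoms have length at most $h$. A scenario $\tau$ is feasible for a possible decision $d$ iff every position reachable from $(a,K_d/a,\tau)$ in at most $h$ moves lies in $X^*$.*

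*Proof.* Put $A=K_d/a$. The set $K_d\subseteq\mathsf{Obj}(\Delta,d)$ is satisfiable. By Lemma 10, $X^*$ contains everything reachable from $(a,A,\emptyset)$, or from $(a,A,\{\gamma\})$ with $\hat B_a\gamma\in K_d$. By Lemmas 4 and 10, $\tau$ is therefore feasible iff $X^*$ contains everything reachable from $(a,A,\tau)$.

Take a sequence of moves from $(a,A,\tau)$ and imitate it from $(a,A,\emptyset)$. Always choose the same agent. Use the same chain $\hat B_j\gamma$ if it is available, and take the third component $\emptyset$ otherwise.

After $t$ moves we have positions $(j,A_t,G_t)$ and $(j,A'_t,G'_t)$ with $A'_t\subseteq A_t$ and $G'_t\subseteq G_t$. By induction, all chains in $A_t\setminus A'_t$ and $G_t\setminus G'_t$ have length at most $h-t$, because each move deletes one operator. For $t>h$ the two positions coincide, and so they lie in $X^*$. ∎

**Theorem 13.** *SubjOpt for evidential DNCOPs is in $\Sigma_4^p$. It is in $\Sigma_2^p$ if the length of open atoms is bounded by a constant.*

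*Proof.* By (1), we must decide whether there is a possible $d$ such that every $\tau$ with $\mathrm{cost}(d,\tau)>\kappa$ is infeasible. By Lemma 12, infeasibility means that some sequence of at most $h$ moves ends outside $X^*$. By Lemma 11 this is a $\Sigma_2^p$ property, which gives $\Sigma_4^p$ in total. For constant $h$ there are polynomially many such sequences. Then infeasibility is in coNP, which gives $\Sigma_2^p$. ∎

### 4.3 Reduction to MaxSAT

**Theorem 14.** *Fix $k$. Consider decision-sound evidential DNCOPs with at most $k$ open atoms, each of length at most $k$, and with at most $k$ objective atoms occurring directly in $\mathrm{Det}(\Sigma)$. The cost of a possible decision is computable in polynomial time. Moreover, there is a polynomial-time reduction to weighted partial MaxSAT whose optimal assignments, restricted to $\mathcal D$, are exactly the subjectively optimal decisions.*

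*Proof.* There are at most $2^k$ scenarios. Each can be tested in polynomial time by Lemmas 11 and 12, so (1) gives the cost.

Turn this algorithm into a circuit with inputs $\mathcal D$ whose outputs $o_0,o_1,\dots$ are the binary digits of the cost. Take the Tseitin encodings [12] of this circuit and of $\chi$ as hard clauses. Take each $\neg o_j$ as a soft clause of weight $2^j$. The assignments satisfying the hard clauses correspond to the possible decisions, and their falsified weight is the cost. ∎

The number of decision atoms, the number of inactive norms, and the number and length of beliefs are unrestricted in Theorem 14.

If $\Pi\subseteq B^*$, every $\Pi$-DNCOP is evidential. If $\Pi$ is also finite, open atoms have bounded length. If the objective atoms of $\Sigma$ are fixed, Theorem 14 applies and there are boundedly many decisions. This proves all upper bounds of Theorem 3.

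## 5 Lower Bounds

### 5.1 From Forests to DNCOPs

A DNCOP must list truth values for the suffixes of all its chains, and these values must be consistent. We read them off a model.

Let $i_t=a$ for even $t$ and $i_t=b$ for odd $t$. For $I\subseteq\{1,\dots,t\}$, write $[t,I]\ell$ for the chain with agents $i_1,\dots,i_t$ that has $\hat B$ exactly at the places in $I$.

A *forest model* of depth $L$ is a finite forest with a valuation at each node, roots at level $0$, and all leaves at level $L$. At a node of level $t$, the $i_t$-successors are the node and its siblings, where all roots count as siblings. If $t<L$, the $i_{t+1}$-successors are its children. In every other case a node is its own only successor. This is a KD45 model. At a root, a chain $[t,I]\ell$ with $t\le L$ is evaluated by quantifying over children $t$ times.

All our reductions have $\chi=\top$, a decision atom $r$, and $N=\{n_1,n_2\}$, where

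$$n_1=\mathbf O(r|\top),\quad v(n_1)=1,\qquad n_2=\mathbf F(r|\theta),\quad v(n_2)=2.$$

A reduction specifies $\mathcal D$, the condition $\theta$, any further norms, and a set $\Gamma$ of chains $[t,I]\ell$ that includes $n_1$ and $n_2$. The vocabulary $\Sigma$ is the least one containing these norms, $\overline{\mathcal D}$, and $B_a\gamma$ for all $\gamma\in\Gamma$. In every reduction, no decision atom occurs in $\mathrm{Det}(\Sigma)$, and no chain of $\Sigma\setminus\overline{\mathcal D}$ ends in a decision literal.

The reduction also describes a forest model $\mathcal M_0$ with a distinguished root $w_0$. This model satisfies $\mathrm{Det}(\Sigma)$ everywhere and $\Gamma$ at every root. The atoms $n_1,n_2$ are true at all its nodes. We let $\mathcal T$ and $\mathcal F$ be the members of $\Sigma\setminus\overline{\mathcal D}$ that are true and false at $w_0$, respectively. The forest may be exponentially large, so we must check that these sets are computable in polynomial time.

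Let $\mathcal M_d$ be $\mathcal M_0$ with the decision atoms at all roots set according to $d$.

**Lemma 15.** *The resulting DNCOP is decision-sound and truthful. Every root of $\mathcal M_d$ is subjectively compatible with $d$, and every subjectively compatible model satisfies $\Gamma$.*

*Proof.* Passing to $\mathcal M_d$ affects neither $\mathrm{Det}(\Sigma)$ nor the atoms of $\Sigma\setminus\overline{\mathcal D}$. So $w_0$ satisfies $\mathsf{Obj}(\Delta,d)$. The $a$-successors of each root are all the roots. This gives truthfulness and the compatibility of every root. Finally, $B_a\gamma\in\mathcal T$ for all $\gamma\in\Gamma$, and subjectively compatible models have $wR_aw$. ∎

Call $d$ *risky* if $\theta$ holds in some model subjectively compatible with $d$. A decision without $r$ costs $1$. A decision with $r$ costs $2$ if it is risky and $0$ otherwise. Thus the optimum is $0$ iff some decision containing $r$ is not risky.

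In that case all optimal decisions contain $r$, and otherwise none does. Our lower bounds therefore also apply to finding an optimal decision. After raising $v(n_2)$, they apply to approximating it within any constant factor.

### 5.2 Conditions on Belief

**Theorem 16.** *SubjOpt is $\Sigma_2^p$-hard when conditions contain no belief operators, and $\Sigma_4^p$-hard for $B^*$-DNCOPs. Both bounds hold for truthful instances.*

*Proof.* Given $\exists\vec\delta\,\forall\vec x\,\psi$, let $\mathcal D=\{r,\vec\delta\}$, $\theta=\neg\psi$ and $\Gamma=\{n_1,n_2\}$. Let $\mathcal M_0$ be a path of depth $1$. There are no active norms and no beliefs about $\vec x$. So $d$ is risky iff some $\vec x$ falsifies $\psi$ under $d$. This proves the first claim.

For the second, take $\exists\vec p\,\forall\vec x\,\exists y_1\dots y_L\,\forall\vec z\,\psi$ with $L\ge1$. Let $\mathcal D$ contain $r$ and an atom $\delta_k$ for each $p_k$. Put $n=\mathbf O(q|\psi)$ for a fresh letter $q$, write $\Box\ell$ for $[L,\emptyset]\ell$, and define

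$$\theta=\Box n\wedge\Box\neg Oq\wedge\bigwedge_k(\Box x_k\vee\Box\neg x_k)\wedge\bigwedge_k\big((\delta_k\wedge\Box p_k)\vee(\neg\delta_k\wedge\Box\neg p_k)\big),$$

$$\Gamma=\{n_1,n_2\}\cup\{[L,\{j\}]y_j,\ [L,\{j\}]\neg y_j\mid 1\le j\le L\}.$$

The chains in $\Gamma$ are the known device for generating all valuations of $\vec y$ [6, Section 4]. The only active norm is $n$.

The forest $\mathcal M_0$ consists of two complete binary trees $U_0,U_1$ of depth $L$. At each leaf, $\vec y$ records the path to it, and $\vec p,\vec x,\vec z,q,Oq,n$ are false. At the non-leaf nodes, all these atoms and $\vec y$ are false in $U_0$ and true in $U_1$. Detachment holds, and both roots satisfy $\Gamma$. Let $w_0$ be the root of $U_0$.

We compute $\mathcal T$ and $\mathcal F$, leaving aside the true atoms $n_1,n_2$. If $t=L$ and $\ell$ is $y_j$ or $\neg y_j$, then $[t,I]\ell$ holds at $w_0$ iff $j\in I$. In all other cases it holds iff $\ell$ is negative. An atom $B_a\gamma\in\Sigma\setminus\overline{\mathcal D}$ is true iff $\gamma\in\Gamma$. Indeed, any other such $\gamma$ has length less than $L$ and fails at one of the two roots.

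Let $\vec p_d$ be the valuation of $\vec p$ that copies $d$. It remains to show that

$$d\text{ is risky}\iff\exists\vec x\,\forall\vec y\,\exists\vec z\ \neg\psi(\vec p_d,\vec x,\vec y,\vec z).$$

Suppose a subjectively compatible model satisfies $\theta$. Choose $\vec x$ according to the true disjuncts $\Box x_k$ or $\Box\neg x_k$. Given $\vec y$, select the $L$ chains of $\Gamma$ that end in its literals. Walk $L$ steps from the actual world, at step $j$ taking a witness for the $\hat B$ of the $j$-th chain. All other selected chains have $B$ at that step. The last world satisfies $\vec p_d$, $\vec x$, $\vec y$, $n$ and $\neg Oq$. By detachment it falsifies $\psi$, which supplies $\vec z$.

Conversely, fix a suitable $\vec x$ and a suitable $\vec z$ for each $\vec y$. Add to $\mathcal M_d$ a copy of $U_0$ whose leaf for $\vec y$ carries $\vec p_d$, $\vec x$, $\vec y$, this $\vec z$, $n$ and $\neg Oq$. Detachment still holds. The new root satisfies $\Gamma$ and agrees with $d$, so all atoms of $\Sigma^a$ keep their values at the roots. The new root is therefore subjectively compatible, and it satisfies $\theta$. ∎

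### 5.3 Twelve Norms with Conditions on Doubt

In case 3 of Theorem 3, some word of $\Pi$ contains $\hat B$. Its suffix starting at the last $\hat B$ is $\hat BB^{h-1}$ for some $h\ge1$. Fix this $h$.

For $i\in\{a,b\}$, let $\langle i\rangle\omega$ be the chain with this prefix whose agents alternate between $a$ and $b$, starting with $i$. For $h=1$ it is simply $\hat B_i\omega$. We take $\mathcal D=\{r\}$ and $\theta=\neg Oz$. Besides $n_1$ and $n_2$, we use the following ten norms, where $i\in\{a,b\}$:

$$\begin{aligned}
\mathit{xx}_i&=\mathbf O(x\mid\langle i\rangle Ox), & \mathit{yy}_i&=\mathbf O(y\mid\langle i\rangle Oy),\\
\mathit{yx}_i&=\mathbf O(y\mid\langle i\rangle Ox), & \mathit{and}_i&=\mathbf O(x\mid\langle i\rangle Ox\wedge\langle i\rangle Oy),\\
\mathit{top}&=\mathbf O(z\mid\langle b\rangle Ox), & \mathit{end}&=\mathbf O(x\mid\top).
\end{aligned}$$

**Theorem 17.** *For every $h\ge1$, SubjOpt is PSPACE-hard for truthful DNCOPs with these twelve explicit norms, the single decision atom $r$, and the single open atom $Oz$.*

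We reduce from the truth of a quantified Boolean formula

$$\Phi=Q_1\xi_1\cdots Q_m\xi_m\,(C_1\wedge\dots\wedge C_e),$$

where the $C_l$ are clauses. Two chains with $\hat B$ at the same place need not have a common witness. We use this to make opposite literals exclude each other, in the spirit of the hardness proof in [2]. The norms then pass an obligation back towards the actual world and evaluate the quantifiers on the way.

**The beliefs.** *Stage* $g$ means level $gh$, and *step* $g$ leads from stage $g-1$ to stage $g$. We describe each belief by a *card*, consisting of a stage $g$, a norm $\nu$, and a set $J\subseteq\{1,\dots,g\}$ of steps that it *marks*. If $\nu$ takes a subscript, that subscript is $i_{gh+1}$. The chain of the card is

$$[\,gh,\ \{(j-1)h+1\mid j\in J\}\,]\,\nu .$$

Some cards have a literal of $\Phi$ as their *sign*. There is one signed card for each occurrence of a literal in a clause. Each universal variable $\xi_j$ has two further cards, with signs $\xi_j$ and $\neg\xi_j$.

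Let $P_j$ be the set of all pairs of a card with sign $\xi_j$ and a card with sign $\neg\xi_j$. Put $g_0=1$ and $g_j=g_{j-1}+|P_j|+2$. Assign the pairs in $P_j$ bijectively to the steps $g_{j-1}+2,\dots,g_j-1$. A signed card marks the steps of the pairs that contain it. Unsigned cards mark nothing. The complete list of cards is as follows.

| Stage | Cards at each such stage |
|---|---|
| $0$ | $\mathit{top}$ |
| $g_{j-1},\dots,g_j-1$, if $Q_j=\exists$ | $\mathit{xx}$ |
| $g_{j-1}$, if $Q_j=\forall$ | $\mathit{and}$ |
| $g_{j-1}+1,\dots,g_j-2$, if $Q_j=\forall$ | $\mathit{xx}$ and $\mathit{yy}$ |
| $g_j-1$, if $Q_j=\forall$ | $\mathit{xx}$ with sign $\xi_j$, and $\mathit{yx}$ with sign $\neg\xi_j$ |
| $g_m+l-1$, for $1\le l\le e$ | $\mathit{xx}$ with sign $\lambda$, for each literal $\lambda$ of $C_l$ |
| $g_m+e$ | $\mathit{end}$ |

Let $\Gamma$ consist of $n_1$, $n_2$ and the chains of all cards. It has polynomial size.

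For an assignment $\alpha$ to $\xi_1,\dots,\xi_j$, let $\Phi|_\alpha$ be the remaining quantified formula. Let $H_\alpha$ be the set of all cards except those whose sign is falsified by $\alpha$.

**Lemma 18.** *If $\Phi$ is true, every world of an LDLB model that satisfies $\Gamma$ satisfies $Oz$.*

*Proof.* Given a set $H$ of cards, take the chains of its cards of stage at least $g$ and delete their first $gh$ operators. Say that $H$ *forces $\varphi$ at $g$* if the resulting chains entail $\varphi$ in LDLB. Forcing is preserved when $H$ grows. We use the following observation, where $i=i_{gh+1}$.

(†) If at most one card of $H$ marks step $g+1$, and $H$ forces $\omega$ at $g+1$, then $H$ forces $\langle i\rangle\omega$ at $g$.

To see this, pass to an $i$-successor that witnesses the marking card, or to any $i$-successor if there is no such card. The other $h-1$ operators of the step are $B$ in every card. So every world reached from this successor through those operators satisfies $\omega$.

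We show by downward induction on $j$ that $H_\alpha$ forces $Ox$ at $g_j$ whenever $\alpha$ assigns $\xi_1,\dots,\xi_j$ and $\Phi|_\alpha$ is true.

For $j=m$, the card $\mathit{end}$ forces $Ox$ at $g_m+e$. No step after $g_m$ is marked. Since $\alpha$ satisfies every clause, $H_\alpha$ contains an $\mathit{xx}$ card at each of the stages $g_m,\dots,g_m+e-1$. Repeated use of (†) and detachment gives $Ox$ at $g_m$.

Now let $\alpha$ assign $\xi_1,\dots,\xi_{j-1}$. For either extension $\beta$ to $\xi_j$, we have $H_\beta\subseteq H_\alpha$. Moreover, each of the steps $g_{j-1}+1,\dots,g_j$ is marked by at most one card of $H_\beta$.

If $Q_j=\exists$, choose $\beta$ with $\Phi|_\beta$ true. By (†), the $\mathit{xx}$ cards carry $Ox$ from $g_j$ to $g_{j-1}$.

If $Q_j=\forall$, both extensions force $Ox$ at $g_j$. For $\xi_j$ true, the $\mathit{xx}$ cards carry $Ox$ to $g_{j-1}+1$. For $\xi_j$ false, the $\mathit{yx}$ card gives $Oy$ at $g_j-1$, and the $\mathit{yy}$ cards carry it to $g_{j-1}+1$. Applying (†) to each extension shows that $H_\alpha$ forces both $\langle i\rangle Ox$ and $\langle i\rangle Oy$ at $g_{j-1}$. The $\mathit{and}$ card gives $Ox$.

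Finally, the set of all cards forces $Ox$ at $g_0=1$. Step $1$ is unmarked, so $\mathit{top}$ gives $Oz$ at stage $0$. ∎

**The countermodel.** We build a tree $U$ of depth $L=(g_m+e)h$ in which each node has a set of *live* cards. At the root all cards are live. Consider a node of level $t-1<L$ with live set $H$. Let $H'$ contain the cards of $H$ whose chain has no $\hat B$ at place $t$. The node has one child with live set $H'$, and one child with live set $H'\cup\{c\}$ for each $c\in H\setminus H'$.

Of the ten norms, a node of stage $g$ satisfies exactly those of its live cards of stage $g$. Nodes between stages satisfy none. The atoms $Ox,Oy,Oz$ are true exactly where detachment requires it. This is well defined from the leaves upward, since conditions refer only to descendants. Apart from $n_1,n_2$, all other objective atoms of $\Sigma$ are false.

**Lemma 19.** *The tree $U$ has the following properties.*

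1. *For $t\le L$ and any of the ten norms $\nu$, the chain $[t,I]\nu$ holds at the root iff some card has a chain $[t,I']\nu$ with $I'\subseteq I$.*
2. *If $Oz$ holds at the root, then $\Phi$ is true.*

*Proof.* For (1), we prove a stronger statement by downward induction on $t'\le t$. At a node of level $t'$, the part of $[t,I]\nu$ after place $t'$ holds iff some live card has a chain $[t,I']\nu$ with $I'\cap\{t'+1,\dots,t\}\subseteq I$.

For $t'=t$ this is the definition of the valuation. If place $t'+1$ carries $B$, use that $H'$ is the live set of one child and is contained in the live sets of all the others. If it carries $\hat B$, use that the live sets of the children have union $H$.

For (2), note that live sets shrink along branches. At a node of stage at least $g_j-1$, no pair of $P_j$ has both cards live, since each child keeps at most one of them at the step of that pair. So the signs $\xi_j$ and $\neg\xi_j$ do not both occur among the live cards of such a node.

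We show the following by downward induction on $j$. If a node of stage $g_j$ satisfies $Ox$, and all its live cards lie in $H_\alpha$ for an assignment $\alpha$ to $\xi_1,\dots,\xi_j$, then $\Phi|_\alpha$ is true. Throughout we use two facts: an obligation holds only if it is detached from a live card, and $\langle i\rangle\omega$ implies $\omega$ at some descendant one stage later.

For $j=m$, tracing $Ox$ through the clause stages finds a live card for every clause. These cards lie in $H_\alpha$, so $\alpha$ satisfies all clauses.

Now let the node have stage $g_{j-1}$. If $Q_j=\exists$, tracing $Ox$ gives a descendant of stage $g_j$ that satisfies $Ox$. Its live cards lie in $H_\beta$ for some extension $\beta$ of $\alpha$, and the induction hypothesis applies.

If $Q_j=\forall$, the node satisfies $\langle i\rangle Ox$ and $\langle i\rangle Oy$. Tracing $Ox$ gives a descendant of stage $g_j-1$ at which the $\mathit{xx}$ card with sign $\xi_j$ is live and its condition holds. No card with sign $\neg\xi_j$ is live there. This descendant has in turn a descendant of stage $g_j$ that satisfies $Ox$. By induction, setting $\xi_j$ to true leaves a true formula. Tracing $Oy$ leads in the same way to the $\mathit{yx}$ card, and shows that setting $\xi_j$ to false leaves a true formula.

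If the root satisfies $Oz$, some node of stage $g_0=1$ satisfies $Ox$. The case $j=0$ shows that $\Phi$ is true. ∎

*Proof of Theorem 17.* Let $\mathcal M_0$ consist of $U$ and a path of depth $L$ on which all objective atoms of $\Sigma$ are true. Let $w_0$ be the root of the path. The forest satisfies $\mathrm{Det}(\Sigma)$. Both roots satisfy $\Gamma$, the root of $U$ by Lemma 19(1).

We compute $\mathcal T$ and $\mathcal F$. A member of $\Sigma\setminus\Sigma^a$ holds at $w_0$ iff its chain ends in a positive literal. An atom $B_a\gamma\in\Sigma\setminus\overline{\mathcal D}$ holds iff $\gamma$ ends in a positive literal and is true at the root of $U$. There are three cases for such a $\gamma$.

- If $\gamma$ is $n_1$ or $n_2$, it is true.
- If $\gamma$ ends in one of the ten norms, Lemma 19(1) decides it in polynomial time.
- Otherwise $\gamma$ comes from a condition, ends in $Ox$ or $Oy$, and has length less than $h$. It is false, since these atoms are false on levels $0,\dots,h-1$ of $U$.

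So the reduction is polynomial, and Lemma 15 applies. If $\Phi$ is true, Lemma 18 shows that $\{r\}$ is not risky. If $\Phi$ is false, the root of $U$ in $\mathcal M_{\{r\}}$ is subjectively compatible and satisfies $\neg Oz$ by Lemma 19(2). Hence the optimum is $0$ iff $\Phi$ is true. ∎

This completes the proof of Theorem 3. The same instances limit both the MaxSAT reduction and the verification of its promise.

**Corollary 20.** *Assume at least two agents.*

1. *Unless $\mathrm{P^{NP}}=\mathrm{PSPACE}$, the MaxSAT reduction of Theorem 14 does not extend to non-evidential DNCOPs for any $k\ge13$.*
2. *Deciding whether a DNCOP is decision-sound is PSPACE-complete, even for local, truthful DNCOPs over a fixed set of objective atoms.*

*Proof.* The instances of Theorem 17 have one open atom, of length $0$. Thirteen objective atoms occur directly in $\mathrm{Det}(\Sigma)$, namely the ten norms and $Ox,Oy,Oz$. An optimal MaxSAT assignment can be found in polynomial time with an NP oracle, and its value on $r$ would decide $\Phi$. This proves (1).

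For (2), membership follows by enumerating decisions and applying Proposition 5. For hardness, take an instance of Theorem 17, add $B_aOz$ to $\Sigma$ and $\mathcal F$, and replace $N$ by $\{n_1\}$. The result is local and truthful. If $\Phi$ is false, $(\mathcal M_d,w_0)$ still satisfies $\mathsf{Obj}(\Delta,d)$ for both decisions. If $\Phi$ is true, the beliefs $B_a\gamma$ for $\gamma\in\Gamma$ entail $B_aOz$ by Lemma 18, so $\mathsf{Obj}(\Delta,d)$ is unsatisfiable. The claim follows because PSPACE is closed under complement. ∎

## 6 Conclusions and Future Work

For decision-sound DNCOPs with at least two agents, we determined the complexity of subjective optimization for every suffix-closed set of prefixes in norm conditions. Conditions on what agents believe keep the problem within $\Sigma_4^p$, and make it polynomial once the objective atoms are fixed. Conditions on what agents cannot rule out can make it PSPACE-complete with fixed norms, one decision atom and one open atom.

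The classification concerns sets of prefixes. It does not say that every individual set of norms using $\hat B$ is hard, and local norms show that some are not. It would be useful to decide, for a given finite set of norms, whether subjective optimization reduces to MaxSAT when only the beliefs vary. Another question is how few norms suffice for Theorem 17.
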